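# Conditional consistency with uncountably many classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noguchi (2003) obtains universal classwise conditional consistency for any countable set of classes satisfying two assumptions, (A1) and (A2). We show that countability is the exact limit. In every finite game where the player has no dominant action, there are a classification rule and $\aleph_1$ classes satisfying both assumptions such that no strategy passes them all. Among rules and classes that depend only on the date and the current action, the least size of such a set is exactly $\operatorname{add}(\mathcal N)$, the additivity of Lebesgue measure. For these rules and classes, the case of $\aleph_1$ classes is therefore independent of the usual axioms of set theory. No bound on the number of classes is needed if (A2) is strengthened to count menus of categories.

## 1 Introduction

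We determine how many classes can be allowed in the theorem of Noguchi (2003). That theorem makes conditional regret vanish in the active periods of each of countably many classes. It assumes that the classification rule eventually refines each class, and that each class meets few categories. We call such classes *admissible*. Our lower bounds concern admissible classes only, and they apply to all behavior strategies.

Fudenberg and Levine (1999) introduce classification rules and universal conditional consistency. Noguchi (2003) proves the classwise version for the adaptive strategies of Hart and Mas-Colell (2001), with weights built from a probability distribution on the classes. Lehrer (2003) allows a probability measure on an uncountable set of tests, and passes almost every test at each sequence of opposing actions. The exceptional tests may depend on the sequence. Finite-time bounds, such as those of Blum and Mansour (2007) and Gaillard, Stoltz and van Erven (2014), depend on the number of tests or on their prior weights; Sun et al. (2026) review this literature.

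It is easy to see that no strategy passes *all* classes, because a class may list the dates on which the opponent will take a given action. Admissibility excludes that obstruction. Indeed, if the rule ignores the player's current action, one strategy passes every admissible class. This suggests that countability might be an artifact of the prior used in Noguchi's proof.

We show that it is not. In any game without a dominant action, we construct a rule, a category $c$, and a continuum of admissible classes $\beta_x$. One strategy passes all the $\beta_x$. Yet any strategy that passes $c$ passes only countably many of them. We then consider rules and classes that depend only on the date and the current action. Here every set of fewer than $\operatorname{add}(\mathcal N)$ admissible classes can be passed, and the bound is exact. Finally, we give a strengthening of admissibility under which the number of classes is irrelevant.

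The proofs borrow three ideas. Hiding one unusual block of periods among many random ones is familiar from bandit lower bounds, for example Daniely, Gonen and Shalev-Shwartz (2015). Deducing countability from the countably many positions of a game is familiar from point-open games (Galvin (1978)). The link with $\operatorname{add}(\mathcal N)$ uses a theorem of Bartoszyński (1984). Set theory has entered the testing of forecasters through Dekel and Feinberg (2006), but we know of no earlier determination of the cardinality allowed in a no-regret theorem.

Section 2 sets out the model, Section 3 gives the results, and Section 4 contains three remarks. Two proofs are deferred to the Appendix.

## 2 The Model

### 2.1 The repeated game and notation

A player with a finite action set $A$ repeatedly faces an opponent with a finite action set $Y$. We normalize the player's payoff so that $u(a,y)\in[0,1]$. An action $a$ is *dominant* if $u(a,y)\ge u(b,y)$ for all $b$ and $y$.

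Let $H$ be the set of finite histories $h_T=(a_1,y_1,\dots,a_T,y_T)$. Behavior strategies are maps $\sigma:H\to\Delta(A)$ and $\rho:H\to\Delta(Y)$. The regret vector at time $t$ has coordinates $g_t[b]:=u(b,y_t)-u(a_t,y_t)\in[-1,1]$. We write $\mathbb N=\{1,2,\dots\}$.

### 2.2 Classification rules and menus

A *classification rule* $\mathcal R$ partitions $H\times A$ into *categories*. Category $\gamma$ is *effective* at time $t$ if $(h_{t-1},a_t)\in\gamma$.

The *menu* at time $t$ is the map that sends each action $a$ to the category containing $(h_{t-1},a)$. The player knows the menu before moving, and his action selects a category from it.

A subset of $H\times A$ is *dated* if membership of $(h_{t-1},a)$ depends only on $(t,a)$. A rule is dated if all its categories are.

### 2.3 Classes

A *class* is a set $\beta\subset H\times A$. It is *active* at time $t$ if $(h_{t-1},a_t)\in\beta$. In particular, every category is a class. Up to time $T$, let $n_T^\beta$ be the number of $\beta$-active periods. Let $K_T^\beta$ and $L_T^\beta$ be the numbers of distinct effective categories and distinct menus in those periods. The *conditional regret* on $\beta$ is

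$$r_T^\beta:=\sum_{\gamma\in\mathcal R}\ \max_{b\in A}\sum_{t\le T:\ (h_{t-1},a_t)\in\beta\cap\gamma}g_t[b].$$

Adding or removing one active period changes $r_T^\beta$ by at most 1.

A class $\beta$ is *admissible* if it satisfies Noguchi's two assumptions.

**Assumption (A1)** *Along each infinite history there is a $T_0$ such that, for each category $\gamma$, $\beta$ is active in all or in none of the $\gamma$-effective periods $t\ge T_0$.*

**Assumption (A2)** *Along each infinite history with $n_T^\beta\to\infty$, we have $K_T^\beta/n_T^\beta\to0$.*

We also use the following condition. It implies (A2), because $K_T^\beta\le|A|L_T^\beta$.

**Assumption (A2′)** *Along each infinite history with $n_T^\beta\to\infty$, we have $L_T^\beta/n_T^\beta\to0$.*

A class is *persistent* if $n_T^\beta\to\infty$ along every infinite history.

## 3 Passing uncountably many classes

### 3.1 Definition and main results

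**Definition 1** *An infinite history is consistent on $\beta$ if $n_T^\beta$ stays bounded or $\limsup_T r_T^\beta/n_T^\beta\le0$. A strategy passes $\beta$ if, against every $\rho$, play is almost surely consistent on $\beta$. A set of classes is passable if one strategy passes each of its members.*

This is Noguchi's criterion with countability omitted. The exceptional null event may depend on the class, so the negative results below do not come from an uncountable union of null events. A dominant action passes every class, and must be excluded in those results.

**Theorem 1** *Suppose that no action is dominant. There are a dated rule $\mathcal R^*$ for which $H\times A$ is admissible, a category $c\in\mathcal R^*$, and admissible classes $\beta_x$, $x\in\{0,1\}^{\mathbb N}$, with the following properties.*

*(a) One strategy passes all the $\beta_x$.*

*(b) For every strategy $\sigma$ and all but countably many $x$, there is a fixed sequence of opposing actions against which play is almost surely inconsistent on $c$ or on $\beta_x$.*

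*(c) The set $\{c\}\cup\{\beta_x:x\in X\}$ is passable if and only if $X$ is countable.*

The classes $\beta_x$ depend on the opponent's past actions. For dated classes the threshold is $\operatorname{add}(\mathcal N)$, the least number of Lebesgue null sets whose union is not null.

**Theorem 2** *(a) Take any game and any rule. Let $\Omega$ be a set of fewer than $\operatorname{add}(\mathcal N)$ admissible classes, each of which is persistent or meets only finitely many categories. Then $\Omega$ is passable. When the rule is dated, every admissible dated class is of one of these two kinds.*

*(b) Suppose that no action is dominant. On the dated rule $\mathcal R^*$ there is a set of $\operatorname{add}(\mathcal N)$ admissible classes, each a union of categories, that is not passable.*

The continuum hypothesis gives $\operatorname{add}(\mathcal N)=\aleph_1$. Martin's axiom gives $\operatorname{add}(\mathcal N)=2^{\aleph_0}$ and is consistent with $2^{\aleph_0}>\aleph_1$ (see Martin and Solovay (1970)). Hence:

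**Corollary** *The statement "in every finite game and for every dated rule, every set of $\aleph_1$ admissible dated classes is passable" is equivalent to $\operatorname{add}(\mathcal N)>\aleph_1$. If the ZFC axioms are consistent, they neither prove nor refute it.*

The last theorem locates the source of the difficulty.

**Theorem 3** *For any game and any rule, one strategy passes every class that satisfies (A1) and (A2′).*

If each category appears in at most $D$ menus, then $L_T^\beta\le DK_T^\beta$, so one strategy passes all admissible classes. This covers rules that ignore the current action, the case discussed in Noguchi's concluding remark. It also covers their refinements by the current action. In Theorem 1, by contrast, $c$ appears in infinitely many menus.

### 3.2 Proofs of the theorems

The positive results rest on a finite-time bound. It combines the eigenvector procedure with the product weights of Cesa-Bianchi, Mansour and Stoltz (2007), in the manner of Blum and Mansour (2007). We claim no novelty for it.

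**Lemma 1** *Let $(\beta_i)$ be a countable list of classes with weights $p_i>0$ summing to 1. There are a strategy $\sigma$ and a function $W:H\to(0,\infty)$ with $W(h_0)=1$ and*

$$\sum_a\sigma(h)[a]\,W(h,a,y)=W(h)\quad\text{for all }h,y,\tag{1}$$

*such that for all $i$, all $h_T$ and all $\eta\in\{\frac12,\frac14,\dots\}$,*

$$\eta\, r_T^{\beta_i}\le\eta^2n_T^{\beta_i}+K_T^{\beta_i}\ln|A|+\ln\frac{W(h_T)}{\eta p_i}.\tag{2}$$

The proof is in the Appendix. By (1), $W(h_T)$ is a nonnegative martingale against every $\rho$, so it is almost surely bounded. Thus (2) recovers the known fact that countable sets of admissible classes are passable.

**The rule $\mathcal R^*$.** Suppose that no action is dominant. By avoiding finitely many hyperplanes, choose $\pi\in\Delta(Y)$ with full support such that two actions tie against $\pi$ only if they tie against every $y$. Let $B$ be the set of best replies to $\pi$, and fix $a^*\in B$. All actions in $B$ have identical payoffs. As $a^*$ is not dominant, there are $b^*\notin B$ and $y^*$ with

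$$\delta:=u(b^*,y^*)-u(a^*,y^*)>0.$$

Put $q:=\pi(y^*)$ and $\theta:=\min_{a\notin B}[u(a^*,\pi)-u(a,\pi)]\in(0,1]$. Note that $|Y|\ge2$.

Divide time into *rounds* $i=1,2,\dots$. Round $i$ consists of the *sessions* $(i,1),\dots,(i,i)$, in that order. Session $(i,k)$ has *level* $k$. It consists of one *signal period*, then a *neutral block* of $k^2$ periods, then a *test block* of $k!$ periods. The categories of $\mathcal R^*$ are as follows.

- All signal periods, with any action, form one category.
- Each neutral block, with any action, forms a category.
- Each test block, with the actions in $B$, forms a category.
- All test periods, with the actions outside $B$, form the single category $c$.

Each session thus *owns* two categories. The class $c$ is admissible. So is $H\times A$, since $O(i^2)$ categories appear through round $i+1$, while round $i$ lasts more than $i!$ periods.

Let $\tau_1,\tau_2,\dots$ be a finite or infinite sequence of sessions in chronological order, with $\tau_k$ of level $k$. A class *follows* this sequence along a history if it is active exactly when a category owned by some $\tau_k$ is effective. From the start of $\tau_k$ until the start of $\tau_{k+1}$, such a class has $K_T^\beta,L_T^\beta\le2k$ and $n_T^\beta\ge(k-1)^2$. Therefore:

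**(F1)** *A class that follows some such sequence along every history satisfies (A1) and (A2′).*

We say that the player *responds* in a session of level $k$ if $c$ is effective during that session and was effective fewer than $k!$ times before it. Each response increases $n^c$. Therefore:

**(F2)** *Along any history, the player responds in at most $k!$ sessions of level $k$.*

An *attack* is an opposing strategy that depends only on the opponent's own past actions, together with an infinite chronological sequence of *target* sessions $\tau_1,\tau_2,\dots$. We require that:

- $\tau_k$ has level $k$;
- whether a session is a target is determined by the opponent's actions before it;
- the opponent plays $y^*$ throughout the test block of each target, and plays $\pi$ in all other test periods.

The next lemma says that a player who is consistent on $c$ must respond in the targets, or else suffer regret there.

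**Lemma 2** *Let $\sigma$ play against an attack, and let $\beta$ almost surely follow its targets. Suppose that*

$$\liminf_{k\to\infty}\Pr(\text{the player responds in }\tau_k)=0.$$

*Then there is a fixed sequence of opposing actions against which play under $\sigma$ is almost surely inconsistent on $c$ or on $\beta$.*

**Proof.** First consider play against the attack. Let $m_T$ count the $c$-effective periods up to $T$ that lie in targets. In each other $c$-effective period, $g_t[a^*]$ has mean at least $\theta$ given $h_{t-1}$ and $a_t$. By the strong law for bounded martingale differences, there is almost surely a finite $C$ such that for all $T$,

$$r_T^c\ge\tfrac\theta2(n_T^c-m_T)-m_T-C\ge\tfrac\theta2n_T^c-2m_T-C.$$

By Fatou's lemma, there are almost surely infinitely many targets in which the player does not respond. Fix a history with both properties, and suppose that it is consistent on $c$.

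Then $r_T^c-\frac\theta4n_T^c$ is bounded above, so $n_T^c\le(8/\theta)m_T+O(1)$. At the start of $\tau_k$ we have $m_T\le1!+\dots+(k-1)!=o(k!)$. Hence $n_T^c<k!$ at that time for all large $k$.

It follows that, for infinitely many $k$, the category $c$ is never effective during $\tau_k$. In the test block of such a session the player takes actions in $B$ against $y^*$ for all $k!$ periods. That block's category contributes at least $\delta\,k!$ to $r^\beta$. All other $\beta$-active periods up to the end of $\tau_k$ number $o(k!)$. Thus $\limsup_T r_T^\beta/n_T^\beta\ge\delta$.

Play against the attack is therefore almost surely inconsistent on $c$ or on $\beta$. The attack ignores the player's actions. So, conditional on the whole sequence $(y_t)$, play has the law induced by $\sigma$ against that fixed sequence. By Fubini's theorem, almost every realized sequence has the required property. ■

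**Proof of Theorem 1.** Enumerate the finite binary strings as $s_1,s_2,\dots$, and give every session of round $i$ the *label* $s_i$. A session is *flagged* if the opponent plays $y^*$ in its signal period.

Fix $x\in\{0,1\}^{\mathbb N}$. Along any history, let $\tau_k$ be the first flagged session of level $k$ after $\tau_{k-1}$ whose label is a prefix of $x$, if there is one. For $k=1$ the search starts at time 1. Let $\beta_x$ be the class that follows this sequence. It is a well-defined subset of $H\times A$, because the signal precedes both blocks of a session. By (F1), $\beta_x$ satisfies (A1) and (A2′). It is therefore admissible, and Theorem 3 gives (a).

For (b), fix $\sigma$. A *position* is a pair $(w,k)$, where $k\in\mathbb N$ and $w$ is a finite sequence of opposing actions that is empty or stops at the end of a session. A *plan* at $(w,k)$ is a nonempty finite set $F$ of level-$k$ sessions after $w$. Let $\tau$ be its last member. The plan continues $w$ until the end of $\tau$ as follows:

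- the opponent flags exactly the sessions in $F$, using a fixed action other than $y^*$ in the other signal periods;
- he plays $y^*$ throughout the test block of $\tau$;
- in all remaining periods he draws independently from $\pi$.

The plan is *good for $x$* if two conditions hold. First, $\tau$ is the only member of $F$ whose label is a prefix of $x$. Second, when $\sigma$ faces $w$ followed by the plan, the player responds in $\tau$ with probability at most $1/k$.

*Claim: at each position $(w,k)$, fewer than $D:=\lceil k\cdot k!\cdot q^{-k!}\rceil$ points $x$ have no good plan.*

Take any $D$ distinct points $x_1,\dots,x_D$. Choose a common length so large that their prefixes of that length are distinct, and label rounds $i\ge k$ that begin after $w$. Let $\tau^1,\dots,\tau^D$ be the level-$k$ sessions of these rounds. Renumber so that they are in chronological order, with $\tau^l$ labeled by the prefix of $x_l$.

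Let the opponent play $w$, then flag exactly these $D$ sessions and draw from $\pi$ in every non-signal period. By (F2), there is an $l$ such that the player responds in $\tau^l$ with probability at most $k!/D$.

Now condition on the event that $y^*$ fills the test block of $\tau^l$. This event has probability $q^{k!}$. The opponent's draws are independent and ignore the player's actions. Hence, up to the end of $\tau^l$, the conditional law of play is the law under the plan $\{\tau^1,\dots,\tau^l\}$. Under that plan the probability of a response in $\tau^l$ is at most $k!\,q^{-k!}/D\le1/k$. So the plan is good for $x_l$, which proves the claim.

There are countably many positions. Thus every $x$ outside a countable set has a good plan at every position. For such an $x$, fix one good plan at each position. The opponent first uses the plan at $(\emptyset,1)$. When his $k$-th plan ends, with realized actions $w$, he uses the plan at $(w,k+1)$.

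This is an attack whose targets are the last sessions of the plans. The class $\beta_x$ follows these targets. Conditioning on the realized $w$ shows that the player responds in the $k$-th target with probability at most $1/k$. Lemma 2 gives (b).

Part (c) follows from (b) and Lemma 1. ■

For Theorem 2 we use the following result of Bartoszyński (1984); see also Blass (2010, Section 5). A sequence of sets $(S(k))_k$ *captures* a function $f$ if $f(k)\in S(k)$ for all but finitely many $k$.

**Bartoszyński's theorem** *Let $d:\mathbb N\to\mathbb N$ tend to infinity. Then $\operatorname{add}(\mathcal N)$ is the least cardinality of a family $\mathcal F\subset\mathbb N^{\mathbb N}$ such that no single sequence of sets with $|S(k)|\le d(k)$ captures every $f\in\mathcal F$.*

**Proof of Theorem 2.** (a) Let $\beta\in\Omega$ be persistent. By König's lemma there are times $T_1<T_2<\cdots$, depending on $\beta$, such that $n_{T_k}^\beta\ge k^2$ along every history. Put

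$$f_\beta(k):=\{(h_{t-1},a)\in\beta:\ t\le T_{k+1}\}.$$

These functions take values in the countable set of finite subsets of $H\times A$. Since $|\Omega|<\operatorname{add}(\mathcal N)$, one sequence with $|S(k)|\le k$ captures them all.

Apply Lemma 1 to a list containing each member of each $S(k)$, with weight at least $2^{-k-1}/k$, and each category, with some positive weight. Fix any history along which $W$ is bounded. We show that it is consistent on every $\beta\in\Omega$.

Suppose that $\beta$ is persistent. For $T_k\le T\le T_{k+1}$, the classes $\beta$ and $f_\beta(k)$ have the same active periods up to $T$. For large $k$, (2) gives

$$\frac{r_T^\beta}{n_T^\beta}\le\eta+\frac{K_T^\beta\ln|A|+\ln(k2^{k+1})+\ln(\sup_t W(h_t)/\eta)}{\eta\,n_T^\beta}.$$

The last term tends to zero, by (A2) and $n_T^\beta\ge k^2$. As $\eta$ is arbitrarily small, the history is consistent on $\beta$.

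Suppose that $\beta$ meets finitely many categories. By (A1) there is a finite set $\Gamma$ of categories such that, from $T_0$ on, $\beta$ is active exactly when a member of $\Gamma$ is effective. Applying (2) to those categories gives

$$r_T^\beta\le\sum_{\gamma\in\Gamma}r_T^\gamma+T_0\le\eta\,n_T^\beta+O(1)$$

for each $\eta$. Again the history is consistent on $\beta$.

Finally, let the rule be dated, and let $\beta$ be dated and admissible but not persistent. At every sufficiently late date, some action avoids $\beta$. If $\beta$ met infinitely many categories, the player could from then on activate $\beta$ once in each of infinitely many distinct categories, and avoid it at all other dates. Then $K_T^\beta/n_T^\beta\to1$, contrary to (A2).

(b) Put $\nu_k:=1!+\dots+k!$ and $d(k):=\lceil k\cdot k!\cdot q^{-\nu_k}\rceil$. Take a family $\mathcal F$ of cardinality $\operatorname{add}(\mathcal N)$ as in Bartoszyński's theorem. We may assume that its members are strictly increasing. Indeed, we can replace $f(k)$ by the product $2^{f(1)}3^{f(2)}\cdots$ over the first $k$ primes, from which $f(k)$ can be recovered.

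For $f\in\mathcal F$, let $\beta^f$ be the union of the categories owned by the sessions $(f(k),k)$, $k\in\mathbb N$. It is admissible by (F1). We show that $\{c\}\cup\{\beta^f:f\in\mathcal F\}$ is not passable.

Fix $\sigma$, and let $\Pr_0$ be the law of play against independent draws from $\pi$. Define

$$S(k):=\{i\ge k:\ {\Pr}_0(\text{the player responds in }(i,k))>q^{\nu_k}/k\}.$$

By (F2), $|S(k)|\le d(k)$. Hence some $f\in\mathcal F$ has $f(k)\notin S(k)$ for infinitely many $k$.

Consider the attack with targets $(f(k),k)$ that draws from $\pi$ everywhere outside their test blocks. Up to the end of the $k$-th target, its law of play is $\Pr_0$ conditioned on an event of probability $q^{\nu_k}$. Whenever $f(k)\notin S(k)$, the player therefore responds in that target with probability at most $1/k$. By Lemma 2, $\sigma$ does not pass both $c$ and $\beta^f$. ■

The proof of Theorem 3 uses only Lemma 1 and is given in the Appendix.

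## 4 Concluding Remarks

First, Theorem 2(a) can be attained by Noguchi's own strategies, with a different weight function. Let $P\ge0$ be a potential of a stationary regret-based action $\Phi$. Suppose that $P$ vanishes exactly on $\mathbb R_-^A$ and satisfies his Assumption (B1), $\partial P(x)\cdot x\ge P(x)$. Let $\bar g_t^\gamma$ be the average regret vector in category $\gamma$ up to time $t$, taken as zero before its first use. Put $\xi_t:=\partial P(\bar g_{t-1}^\gamma)\cdot g_t$ for the category $\gamma$ effective at $t$, and scale $P$ so that $|\xi_t|\le1$.

In the definition (3) of $W$ below, replace the product over categories by the product of $1+\eta\xi_t$ over the $\beta_i$-active periods. Each row $Q[a,\cdot]$ is then a nonnegative multiple of $\Phi$ evaluated in the category of $a$, so (4) is Noguchi's eigenvector equation. The proof of Theorem 2(a) now bounds the sum of $\xi_t$ over $\beta$-active periods above by $o(n_T^\beta)$ whenever $n_T^\beta\to\infty$.

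The rest is his pathwise argument. In the $m$-th period of a category, (B1) and uniform continuity of $\partial P$ on $[-1,1]^A$ show that $n^\gamma P(\bar g^\gamma)$ rises by at most $\xi_t+\omega_m$, where $\omega_m\to0$ does not depend on $\gamma$. Sum over the categories that make up $\beta$ from $T_0$ on. By (A2), $\sum_\gamma n_T^\gamma P(\bar g_T^\gamma)=o(n_T^\beta)$. Consistency follows, because for each $\varepsilon>0$ there is a $C$ with $\max_bx[b]\le\varepsilon+CP(x)$ on $[-1,1]^A$.

Second, the failures in Lemma 2 are witnessed by constant replacements: $a^*$ on $c$, and $b^*$ on $\beta$. Give mass $1/2$ to $c$, and spread the rest over the $\beta_x$ by fair coin tossing. Theorem 1 then shows that the exceptional set of tests in Lehrer (2003) cannot in general be chosen independently of the opponent's sequence, even when all the classes are admissible. In matching pennies with payoffs 0 and 1 we have $\delta=1$, the largest possible average regret.

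Third, Theorems 1 and 2 give exact bounds over all rules and over all dated rules, respectively. We have not characterized the passable sets of an arbitrary given rule.

## Appendix

**Proof of Lemma 1.** With $\eta$ ranging over $\{\frac12,\frac14,\dots\}$, define

$$W(h_T):=\sum_i\sum_\eta p_i\,\eta\prod_{\gamma\in\mathcal R}\Bigg(\frac1{|A|}\sum_{b\in A}\ \prod_{t\le T:\ (h_{t-1},a_t)\in\beta_i\cap\gamma}(1+\eta g_t[b])\Bigg).\tag{3}$$

A category that has not been effective in a $\beta_i$-active period contributes the factor 1. Thus $W(h_0)=1$ and $0<W(h_T)\le(3/2)^T$.

At time $T$, only the factor of the effective category changes. Hence

$$W(h_T)-W(h_{T-1})=\sum_bQ[a_T,b]\,g_T[b]$$

for a finite nonnegative matrix $Q$ determined by $h_{T-1}$. Let $\sigma(h_{T-1})=\lambda$ be a stationary distribution of the Markov chain on $A$ with transition rates $Q$:

$$\sum_a\lambda[a]Q[a,b]=\lambda[b]\sum_aQ[b,a]\quad\text{for all }b.\tag{4}$$

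Then $\sum_{a,b}\lambda[a]Q[a,b]\,(u(b,y)-u(a,y))=0$ for every $y$, which is (1).

To obtain (2), keep only the term $(i,\eta)$ in (3). In each of the $K_T^{\beta_i}$ factors that have been updated, keep only an action $b$ that maximizes the regret. Then take logarithms and use $\ln(1+z)\ge z-z^2$ for $z\ge-\frac12$. ■

**Proof of Theorem 3.** *Step 1: the strategy.* Apply Lemma 1 to the rule $\{H\times\{a\}:a\in A\}$ and the classes $H\times E$, $E\subset A$, with equal weights. Call the result $(\sigma^\circ,W^\circ)$.

Return to the given rule. Divide the periods with a given menu into *spells*. A spell ends just after the player takes an action that he has not taken before with that menu. Each menu has at most $|A|+1$ spells, and the spell containing time $t$ is determined by $h_{t-1}$.

In each spell $s$ the player runs a fresh copy of $\sigma^\circ$ on the periods of that spell. Let $W_T^s$ be that copy's value of $W^\circ$ at time $T$, equal to 1 before the spell begins. By (2), for each $E\subset A$,

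$$\eta\sum_{a\in E}\max_b\sum_{t\le T:\ t\in s,\ a_t=a}g_t[b]\ \le\ \eta^2\,\#\{t\le T:t\in s,\ a_t\in E\}+\ln W_T^s+C_\eta,\tag{5}$$

where $C_\eta:=|A|\ln(2|A|)+\ln(1/\eta)$. This strategy does not refer to any class of the given rule.

*Step 2: a martingale for the class.* Fix $\rho$ and a class $\beta$ satisfying (A1) and (A2′). *Mark* a spell if, before its first period, $\beta$ was active in a period with the same menu. Let $M_T$ be the product of $W_T^s$ over the marked spells begun by time $T$.

At most one factor changes in each period, and which one is known beforehand. By (1), $M_T$ is a nonnegative martingale. So is $W_T^s$ for each of the countably many spells, where a spell is identified by its menu and its ordinal number. Almost surely each of these martingales is bounded. Fix such a history, and let $T_0$ be given by (A1).

Call a menu *old* if it occurs before $T_0$. Let $\mathcal S_T$ be the set of spells begun by $T$ that are marked or have an old menu. Then

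$$|\mathcal S_T|\le(|A|+1)(L_T^\beta+T_0),\qquad\sup_T\sum_{s\in\mathcal S_T}\ln W_T^s<\infty.\tag{6}$$

The second bound holds because the sum is $\ln M_T$ plus the terms of finitely many unmarked spells.

*Step 3: comparison with the active periods.* For each menu $m$, let $E_m$ be the set of actions taken in $\beta$-active periods $t\ge T_0$ with menu $m$. A menu and an action determine a category. By (A1), a period $t\ge T_0$ with menu $m$ is therefore $\beta$-active exactly when $a_t\in E_m$.

Suppose that $m$ is not old. Its first $\beta$-active period must then use an action that is new for $m$. That period ends its spell, and all later spells of $m$ are marked.

Let $J_T$ be the set of periods $t\le T$ that lie in a spell of $\mathcal S_T$ and have $a_t\in E_m$, where $m$ is the menu at $t$. We have shown that $J_T$ and the set of $\beta$-active periods up to $T$ differ in at most $T_0+L_T^\beta$ periods. Also $|J_T|\le n_T^\beta+T_0$.

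*Step 4: conclusion.* Partitioning $J_T$ by spell and action refines its partition by category, and refinement cannot lower conditional regret. Sum (5) over $s\in\mathcal S_T$, taking $E=E_m$ for the menu $m$ of $s$. With (6), this gives

$$r_T^\beta\le\eta\,n_T^\beta+C'(L_T^\beta+1),$$

where $C'$ depends on $\eta$ and the history but not on $T$. If $n_T^\beta\to\infty$, (A2′) gives $\limsup_T r_T^\beta/n_T^\beta\le\eta$. Letting $\eta\to0$ completes the proof. ■
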